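# When Is a Longer Agent Pipeline Free? Handoff Capacity and the Learning Efficiency of Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent reinforcement learning (MARL) for language models divides a task among $K$ agents, each with its own reward. Su and Wu (2026) showed that independent subtasks need only as many prompts as the hardest one. Their bound for dependent subtasks grows as $K^3$, and general methods for adaptive data reuse reduce this to $\sqrt K$. We prove that the growth is only polylogarithmic when the context handed between agents is small.

Suppose each agent has $2^d$ policies and, on any one prompt, a handoff carries at most $b$ nats about the upstream policies. Then $\widetilde O(d/\varepsilon^2+db/\varepsilon^3)$ prompts suffice to make every agent $\varepsilon$-optimal given its predecessors. The prompt space is unrestricted, and a reward may depend on all upstream policies with no decay. For aligned decompositions the output is nearly optimal for the whole task. On the same class of tasks, single-agent RL (SARL) from end-to-end rewards needs $\Omega(Kd/\varepsilon^2)$ prompts, already for $b=O(\log K)$.

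We also show that both conditions are needed. MARL requires $\widetilde\Omega(d\sqrt{\min\{K,b\}}/\varepsilon)$ prompts, and its advantage vanishes once the misalignment exceeds a constant multiple of $\varepsilon$.

## 1 Introduction

Many agentic systems are pipelines. An agent reads the task and a message from its predecessor, does part of the work, and writes a message for its successor. In Chain-of-Agents (Zhang et al., 2024), for instance, a long document is divided among many agents that pass along a short summary. Such a system can be trained as one policy from its total reward (SARL), or agent by agent from subtask rewards (MARL).

Su and Wu (2026) compared the two approaches in the PAC framework. For $K$ agents of dimension $d$, their upper bounds are of order $Kd/\varepsilon^2$ for SARL, $d/\varepsilon^2$ for MARL with independent subtasks, and $K^3d/\varepsilon^2$ for MARL with dependent subtasks. They concluded that dependence erodes the benefit of decomposition.

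**Existing Gap.** Upper bounds alone cannot establish this conclusion, and most useful pipelines are dependent. We ask: **must the number of training prompts grow with the length of a dependent pipeline?**

**Challenges.** Downstream agents are trained on contexts written by upstream agents. If both use the same prompts, these contexts are unrepresentative, because the upstream agents were selected to do well on those prompts. Fresh prompts for each agent cost a factor $K$.

Short messages do not repair this by themselves. A counter of $O(\log K)$ bits can accumulate the overfitting of all upstream agents. Uniform convergence and ordinary stagewise training then both need $\Omega(Kd)$ prompts.

**Contribution.**

- We give a deterministic algorithm whose sample complexity is polylogarithmic in $K$ and linear in the handoff capacity $b$ (Theorem 4.1). It recycles $O(\log K)$ blocks of prompts across all stages. This is our main result.
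- We prove that SARL needs $\Omega(Kd/\varepsilon^2)$ prompts with perfect alignment and $b=O(\log K)$ (Theorem 4.2). The two paradigms are therefore exponentially separated in their dependence on $K$.
- We prove that polynomial dependence on $b$ is unavoidable (Theorem 4.3), and that alignment is necessary (Theorem 4.6). At fixed accuracy, MARL gains a factor $K^{1-o(1)}$ on aligned tasks exactly when $b=K^{o(1)}$ (Proposition 4.4).

## 2 Related Work

**Agentic Systems and Stagewise Training.** We build on the turn-taking model of Su and Wu (2026). Zeng et al. (2026) compare multi-agent and single-agent training empirically. Xie et al. (2026) study sequential tuning with monotonic improvement, and Li et al. (2026) study learning under handoff constraints.

Training one stage at a time is the forward training of Ross and Bagnell (2010). If one policy per agent is optimal after *every* upstream choice, the no-regret argument of Ross et al. (2011) avoids a factor $K$. Here the best policy may change with the upstream choice. Counting simulated scenarios rather than rollouts follows Ng and Jordan (2000).

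**Upper Bounds for Adaptive Data Reuse.** The best earlier bounds that we know for our problem come from adaptive data analysis. Bassily et al. (2016, Corollary 6.4) solve $K$ adaptively chosen selection problems, each with $2^d$ candidates and losses in $[0,1]$, to error $\varepsilon$ with probability $1-\delta$, using

$$
O\big((d+\log(1/\varepsilon))\sqrt K\,\log^{3/2}(1/(\varepsilon\delta))/\varepsilon^2\big)\tag{1}
$$

samples. Private multiplicative weights gives $\widetilde O(d\sqrt{\log|\mathcal X|}/\varepsilon^3)$ on a prompt space $\mathcal X$ (Hardt and Rothblum, 2010; Bassily et al., 2016). That bound again grows as $\sqrt K$ when each agent reads its own part of the input. Zrnic and Hardt (2019) restrict how the analyst's whole state evolves. We bound only the state *on each prompt*. Across prompts, the contexts may retain all the upstream parameters.

Our algorithm draws on description-length arguments (Dwork et al., 2015; Blum and Hardt, 2015) and multiplicative weights with known dynamics (Hall and Willett, 2013). Gribelyuk et al. (2026) also correct a reused sample by reweighting it. The recycling of blocks is inspired by Nisan's (1992) recycling of random bits in small-space computation.

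**Lower Bounds for Adaptive Data Reuse.** The fingerprinting attacks of Hardt and Ullman (2014) and Steinke and Ullman (2015) use an analyst who knows more than the learner. Elder (2016) and Nissim et al. (2023) study the removal of this asymmetry, the latter under cryptographic assumptions. Theorem 4.3 must handle an unbounded learner that knows every reward function. Its proof combines a Beta-prior fingerprinting identity (Steinke and Ullman, 2017) with rewinding, as in interactive coding (Schulman, 1992).

## 3 Preliminaries and Problem Formulation

**Notation.** We write $[K]=\{1,\dots,K\}$ and assume $K\ge2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and a tilde also hides logarithmic factors. KL divergence is measured in nats.

### 3.1 Pipelines with Dependent Subtasks

A prompt $x$ is drawn from an unknown distribution $\mathbb D$ on a finite set $\mathcal X$ of arbitrary size. Agent $k$ has a policy set $\Theta_k$ and receives a context $s$ from a finite set $\mathcal S_k$, where $\mathcal S_1$ is a singleton. Under policy $a\in\Theta_k$, it earns expected reward $r_{k,a}(x,s)$ and hands on a context drawn from $P_{k,a}(\cdot\mid x,s)$. Taking the context to be the whole transcript gives the dependent model of Su and Wu.

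For $\theta=(\theta_1,\dots,\theta_K)$, let $\mu_k(\cdot\mid x,\theta_{<k})$ be the law of the context received by agent $k$. Define

$$
f_k(x;\theta_{<k},a)=\sum_s\mu_k(s\mid x,\theta_{<k})\,r_{k,a}(x,s),\qquad J_k(\theta_{<k},a)=\mathbb E_{x\sim\mathbb D}f_k(x;\theta_{<k},a).
$$

The total reward is $F(x;\theta)=\frac1K\sum_kf_k(x;\theta_{<k},\theta_k)$. The objective is $J(\theta)=\mathbb E F(x;\theta)$, and its maximum is $J^*$.

**Task alignment.** The gap of agent $k$ and the *stagewise misalignment* of the task are

$$
\mathrm{gap}_k(\theta)=\max_aJ_k(\theta_{<k},a)-J_k(\theta_{<k},\theta_k),\qquad
\alpha=\max_\theta\Big[J^*-J(\theta)-\frac1K\sum_k\mathrm{gap}_k(\theta)\Big].
$$

We have $\alpha=0$ whenever each agent's best attainable value is independent of the upstream policies, even if the policy attaining it is not.

The telescoping step in the proof of Su and Wu's Theorem 4.2 amounts to assuming $\alpha=0$. This can fail. Let two agents earn $\frac12\mathbf 1[\theta_1=0]$ and $\mathbf 1[\theta_1=1]$, respectively. Then $\theta_1=0$ has zero gaps and value $1/4$, whereas $J^*=1/2$.

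### 3.2 Assumptions

**Assumption 3.1 (Bounded rewards and policy sets).** We have $0\le r_{k,a}\le1$ and $|\Theta_k|\le2^d$.

The Lipschitz classes of Su and Wu reduce to this case. In their notation, an $(\varepsilon/L_{\mathrm{seq},k})$-net of $\Theta_k$ has log-size $O(d_k\log(2+L_{\mathrm{seq},k}B_k/\varepsilon))$, and restricting to it changes each gap by at most $\varepsilon$.

**Assumption 3.2 (Handoff capacity).** There are reference laws $\rho_k(\cdot\mid x)$ such that

$$
\mathrm{KL}\big(\mu_k(\cdot\mid x,\theta_{<k})\,\|\,\rho_k(\cdot\mid x)\big)\le b\qquad\text{for all }k,x,\theta_{<k}.
$$

Uniform references give $b=w\ln|\mathcal V|$ for handoffs of $w$ tokens from a vocabulary $\mathcal V$. Longer handoffs qualify if they stay within KL distance $b$ of a reference model.

Tree-shaped workflows are also covered. If the in-degree is at most $\Delta$ and larger subtrees are processed first, at most $\Delta(1+\log_2K)$ messages are pending at once. These messages form the context.

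### 3.3 Sample Complexity under the PAC Framework

A learner is given $n$ independent prompts and returns $\theta\in\prod_k\Theta_k$. As in the proofs of Su and Wu, expectations over rollouts on a given prompt are available, so the resource counted is the number of prompts.

- A **MARL learner** sees the prompts and knows $P$, $r$ and $\rho$. Only $\mathbb D$ is unknown to it.
- A **SARL learner** sees the whole function $\theta\mapsto F(x_i;\theta)$ for each training prompt. Empirical maximization of the total reward is one example.

Let $N_{\mathrm{MARL}}$ and $N_{\mathrm{SARL}}$ be the least $n$ for which a learner of the given kind achieves $J(\theta)\ge J^*-\varepsilon$ with probability at least $1-\delta$. The guarantee must hold on every task with parameters $K,d,b$ and misalignment at most $\alpha$.

## 4 Main Results

We first bound the two sample complexities, then compare them, and finally consider misalignment. The proofs are in the appendices.

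### 4.1 Sample Complexity Bounds for MARL and SARL

**Theorem 4.1 (MARL with dependent subtasks).** Let $\varepsilon,\delta\in(0,1)$. Under Assumptions 3.1 and 3.2, Algorithm 1 uses

$$
n=O\left(\Big(d+\log\frac K\delta\Big)\Big(\frac{\log^3K}{\varepsilon^2}+\frac{b\log^4K}{\varepsilon^3}\Big)\right)
$$

prompts. With probability at least $1-\delta$, it returns $\theta$ with $\mathrm{gap}_k(\theta)\le\varepsilon$ for every $k$. In particular, $J(\theta)\ge J^*-\alpha-\varepsilon$.

The guarantee on the gaps needs no alignment. It says that $\theta$ is an $\varepsilon$-Nash equilibrium for the subtask rewards. At $b=0$, the bound recovers the rate for independent subtasks, up to logarithms.

The algorithm uses the parameters

$$
L=\lceil\log_2K\rceil+3,\qquad\gamma=\frac{\varepsilon}{2(L+1)},\qquad T=\Big\lfloor\frac{48b}{\gamma^2}\Big\rfloor+1,
$$

$$
H=\ln\frac{20K^22^d(L+1)}{\delta},\qquad m=\Big\lceil\frac{24(1+2T\gamma)H}{\gamma^2}\Big\rceil .
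$$

There are levels $l=0,\dots,L$. Level $l$ owns a block of prompts $x_{l,1},\dots,x_{l,m}$ and a counter. During stage $k$, it holds a distribution $\nu_l$ on $[m]\times\mathcal S_k$ and estimates the value of $a\in\Theta_k$ by

$$
A_l(a)=\sum_{i,s}\nu_l(i,s)\,r_{k,a}(x_{l,i},s).
$$

Three operations act on a level.

- **Restart:** set $\nu_l(i,s)=\rho_k(s\mid x_{l,i})/m$ and set the counter to zero.
- **Tilt by $(a,\eta)$:** multiply $\nu_l(i,s)$ by $\exp(\eta\, r_{k,a}(x_{l,i},s))$ and normalize.
- **Advance by $a$:** keep $i$ and pass $s$ through $P_{k,a}(\cdot\mid x_{l,i},s)$.

> **Algorithm 1 (Prompt recycling).** Restart all levels at stage 1. For $k=1,\dots,K$:
>
> 1. **Correction.** While $|A_{l+1}(a)-A_l(a)|>\gamma$ for some $l<L$ and $a\in\Theta_k$:
>    - Take the smallest such $l$, then the first such $a$. Let $\sigma$ be the sign of $A_{l+1}(a)-A_l(a)$.
>    - Tilt level $l$ by $(a,\sigma\gamma)$ and level $l+1$ by $(a,-\sigma\gamma/2)$. Increment both counters.
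>    - If a counter equals $T$, restart the highest such level and all levels below it.
> 2. **Selection.** Let $\theta_k$ be the first maximizer of $A_0$, and increment the counter of level 0. If $k<K$, advance all levels by $\theta_k$. If that counter equals $T$, then restart level 0 at stage $k+1$.

On the success event there are at most $7K/3$ corrections, so any run that exceeds this number can be aborted.

The restarts are what allow reuse. The upstream policies may have overfitted a block badly, but a restarted level discards the contexts they produced. In the proof, we replace the actual upstream policies by the most favorable ones *separately on each prompt*. The resulting comparison no longer depends on the earlier use of the block, and multiplicative weights competes with it at cost $b$. Corrections then become geometrically rarer at higher levels, and the top block is never touched.

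**Theorem 4.2 (SARL).** Let $d\ge4$, $b\ge2\ln K$, $\varepsilon\le1/400$ and $\delta\le1/4$. For every $\alpha\ge0$,

$$
\frac{Kd}{\varepsilon^2}\lesssim N_{\mathrm{SARL}}\lesssim\frac{Kd+\log(1/\delta)}{\varepsilon^2}.
$$

Thus small handoffs and perfect alignment do not help a learner that sees only total rewards. The next result shows that large handoffs hurt every learner.

**Theorem 4.3 (Cost of handoff capacity).** There is an absolute constant $C$ such that, if $d,b\ge C\ln K$, $\varepsilon\le1/400$, $\delta\le1/500$ and $\alpha\ge\varepsilon/2$, then

$$
N_{\mathrm{MARL}}\gtrsim\frac{d\sqrt{\min\{K,b\}}}{\varepsilon\log^3K}.
$$

Each agent in the hard instances writes only $O(\log K)$ bits. The difficulty comes from keeping many of these outputs in the context.

### 4.2 Relative Sample Efficiency

**Proposition 4.4.** Fix $\varepsilon\le1/400$, $\delta\le1/500$ and $\alpha=\varepsilon/2$, and let $d,b\ge C\ln K$ for a large absolute constant $C$. Up to factors polylogarithmic in $K$,

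$$
\frac{K}{\min\{\sqrt K,\,b\}}\ \lesssim\ \frac{N_{\mathrm{SARL}}}{N_{\mathrm{MARL}}}\ \lesssim\ \frac{K}{\sqrt{\min\{K,b\}}}.
$$

Hence the advantage of MARL is $K^{1-o(1)}$ if and only if $b=K^{o(1)}$. It is $\widetilde\Theta(\sqrt K)$ when $b\ge K$.

Up to logarithms, the factor $K$ that Su and Wu associate with independent subtasks is therefore available in every aligned pipeline with small handoffs. Obtaining it does require a different training procedure.

**Proposition 4.5 (Ordinary stagewise training).** Suppose each agent in turn maximizes its empirical reward on one common sample, breaking ties in a fixed order. There is an absolute constant $c>0$ such that, for all large $K$ and all $d\ge1$, some task with $\alpha=0$ and $b\le\ln K$ has the following property. If $n\le cKd$, then $J(\theta)\le J^*-1/8$ with probability at least $0.99$.

### 4.3 Cost of Task Misalignment

Theorem 4.1 gives an $\varepsilon$-optimal system whenever $\alpha\le\varepsilon/2$. This threshold is correct up to a constant factor.

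**Theorem 4.6.** Under the conditions of Theorem 4.2, if $\alpha\ge18\varepsilon$, then $N_{\mathrm{MARL}}\gtrsim Kd/\varepsilon^2$.

For $b=2\ln K$, the dependence on $K$ thus changes from polylogarithmic to linear as $\alpha/\varepsilon$ moves from $1/2$ to $18$.

## 5 Concluding Discussion

Dependence among subtasks does not by itself make a pipeline expensive to train. At fixed accuracy and up to logarithms, the worst-case cost of an aligned pipeline, relative to a single agent, lies between $\sqrt{\min\{K,b\}}$ and $\min\{\sqrt K,b\}$. This gives a statistical reason to pass compact summaries between agents instead of whole transcripts.

**Limitations and Future Work.** We have not closed the gap between $\sqrt b$ and $b$, and we do not know whether $\varepsilon^{-3}$ is necessary. Our bounds count prompts, not rollouts or computation. A direct implementation of Algorithm 1 enumerates policies and contexts, and it must be able to run an agent from a chosen context. The prompts used in Theorem 4.3 are exponentially long. We report no experiments.

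## Appendix A. Sample Complexity for MARL

### A.1 A One-Sided Concentration Bound

**Lemma A.1.** Let $h:\mathcal X\to\mathbb R$ take values in an interval of length $R$, and let $\tau>0$. For independent $x_1,\dots,x_m\sim\mathbb D$,

$$
\Pr\Big[\ln\Big(\frac1m\sum_ie^{h(x_i)}\Big)<\mathbb Eh-\tau\Big]\le\exp\Big(-\frac{m\tau}{3(1+R+\tau)}\Big).
$$

*Proof.* Put $\lambda=1/(3(1+R+\tau))$ and $\varphi(v)=\exp(\lambda(1-e^v))$. We claim that $\varphi(v)\le1-\lambda v$ for all $v\le R+\tau$.

Since $\varphi''=\lambda e^v(\lambda e^v-1)\varphi$, the function is concave for $v\le\ln(1/\lambda)$. There it lies below its tangent at zero, which is $1-\lambda v$. For $\ln(1/\lambda)<v\le R+\tau$, we have $\varphi(v)\le e^{\lambda-1}\le e^{-2/3}<2/3\le1-\lambda v$. This proves the claim.

Let $v_i=h(x_i)-\mathbb Eh+\tau$. Then $\mathbb E\varphi(v_i)\le1-\lambda\tau$. The event in the lemma implies $\prod_i\varphi(v_i)>1$, so Markov's inequality gives the bound. ∎

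### A.2 Epochs Have Short Descriptions

An *epoch* of level $l$ runs from one restart of that level to the next, or to the end of the run. An *event* of the level is an operation that increments its counter. We describe an event by a triple $(k,a,\eta)$, where $k$ is the stage and $a$ is the policy involved. The value of $\eta$ is

- $\pm\gamma$ for a correction with the level above;
- $\pm\gamma/2$ for a correction with the level below;
- $0$ for a selection, which is an event only at level 0.

A *record* consists of the starting stage $k_0$ of an epoch and its first $t$ events $(k_j,a_j,\eta_j)$, where $1\le t\le T$. There are at most $(5K^22^d)^t$ possible records of length $t$.

**Lemma A.2.** A record of level $l$, together with blocks $0,\dots,l-1$, determines the policies $\theta_{k_0},\dots,\theta_{k_t-1}$.

*Proof.* For $l=0$, the selections appear in the record. Let $l\ge1$. When the epoch begins, all lower levels have just been restarted at stage $k_0$, so their states are known. We replay their evolution. At stage $k$, apply the first of the following rules that is applicable.

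1. If two adjacent levels, both below $l$, disagree by more than $\gamma$, perform the correction and any restart prescribed by the algorithm.
2. If the next recorded event has stage $k$, perform its effect on the lower levels. A correction with level $l-1$ tilts that level, increments its counter, and may trigger a restart. A correction with level $l+1$ has no effect on them.
3. Perform the selection using level 0, and move to the next stage.

The algorithm always corrects the lowest disagreeing pair, so this is the actual order of operations. Corrections between levels above $l$ affect the lower levels only through a restart that ends the epoch. No such restart precedes the last recorded event. The replay is therefore exact up to that event. ∎

Fix blocks $0,\dots,l-1$. Discard every candidate record whose replay does not reach its last event, since it cannot occur. For each remaining record, use the replayed policies to define

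$$
h(x)=\max_{\theta'\in\Theta_1\times\cdots\times\Theta_{k_0-1}}\ \sum_{j=1}^t\eta_j\,f_{k_j}\big(x;(\theta',\theta_{k_0},\dots,\theta_{k_j-1}),a_j\big).\tag{2}
$$

This function depends only on the record and the lower blocks. In particular, it does not involve the policies actually selected before stage $k_0$. Its values lie in an interval of length $t\gamma$.

**Lemma A.3.** With probability at least $1-\delta/2$, every level $l$ and every remaining record satisfy

$$
\ln\Big(\frac1m\sum_ie^{h(x_{l,i})}\Big)\ge\mathbb E_{\mathbb D}h-\frac{t\gamma^2}{8}.\tag{3}
$$

*Proof.* Condition on the lower blocks, which are independent of block $l$. Apply Lemma A.1 with $R=t\gamma$ and $\tau=t\gamma^2/8$. Since $R+\tau\le2T\gamma$, a given record fails with probability at most

$$
\exp\Big(-\frac{mt\gamma^2}{24(1+2T\gamma)}\Big)\le e^{-tH}.
$$

The total failure probability is at most $(L+1)\sum_{t\ge1}\big(\delta/(4(L+1))\big)^t\le\delta/2$. ∎

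### A.3 The Error within an Epoch

**Lemma A.4.** Assume the event of Lemma A.3, and consider a record that occurs at level $l$. Let $A^{(j)}$ be the value of $A_l(a_j)$ just before its $j$th event. For the policies $\theta$ actually selected,

$$
\sum_{j=1}^t\eta_j\big[J_{k_j}(\theta_{<k_j},a_j)-A^{(j)}\big]\le b\,\mathbf 1[k_0>1]+\frac{t\gamma^2}{4}.\tag{4}
$$

*Proof.* Write $x_i=x_{l,i}$. Let $\theta'_i$ attain the maximum in (2) at $x_i$, and let $w$ be the distribution on $[m]$ with $w_i\propto e^{h(x_i)}$. At stage $k$, we compare $\nu_l$ with

$$
\pi(i,s)=w_i\,\mu_k\big(s\mid x_i,(\theta'_i,\theta_{k_0},\dots,\theta_{k-1})\big).
$$

Let $U$ be uniform on $[m]$. By Assumption 3.2 and because $\mathcal S_1$ is a singleton, the epoch starts with

$$
\mathrm{KL}(\pi\|\nu_l)\le\mathrm{KL}(w\|U)+b\,\mathbf 1[k_0>1].
$$

An advance applies the same kernel to $\pi$ and $\nu_l$, so it cannot increase the divergence. Write $r=r_{k_j,a_j}$. By Hoeffding's lemma, the $j$th tilt changes the divergence by

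$$
-\eta_j\mathbb E_\pi r+\ln\mathbb E_{\nu_l}e^{\eta_jr}\le-\eta_j\mathbb E_\pi r+\eta_jA^{(j)}+\gamma^2/8 .
$$

The terms $\eta_j\mathbb E_\pi r$ sum to $\sum_iw_ih(x_i)$. The final divergence is nonnegative, so

$$
\ln\Big(\frac1m\sum_ie^{h(x_i)}\Big)=\sum_iw_ih(x_i)-\mathrm{KL}(w\|U)\le b\,\mathbf 1[k_0>1]+\sum_j\eta_jA^{(j)}+\frac{t\gamma^2}8 .
$$

The actual prefix $\theta_{<k_0}$ is one of the candidates in (2). Hence $\mathbb E_{\mathbb D}h\ge\sum_j\eta_jJ_{k_j}(\theta_{<k_j},a_j)$. Combining the last two inequalities with (3) gives (4). ∎

### A.4 Proof of Theorem 4.1

Assume the event of Lemma A.3, and consider any finite initial part of the run. Give a correction between levels $l$ and $l+1$ the weight $2^l$, and let $M$ be the total weight of the corrections so far. Multiply (4) by $2^l$ and sum over all epochs of all levels, including unfinished epochs.

*The left side.* A correction between levels $l$ and $l+1$ contributes

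$$
2^l\sigma\gamma\,(J_k-A_l)-2^{l+1}\frac{\sigma\gamma}2\,(J_k-A_{l+1})=2^l\gamma\,|A_{l+1}-A_l|\ge2^l\gamma^2 .
$$

The unknown population value cancels. Selections contribute zero, so the left side is at least $\gamma^2M$.

*The right side.* Give an event of level $l$ the weight $2^l$. A correction is an event at two levels, so the total weight $E$ of events is at most $3M+K$. The terms $t\gamma^2/4$ contribute $\gamma^2E/4$.

The initial epochs have $k_0=1$ and incur no cost $b$. A restart triggered by level $l$ opens epochs at levels $0,\dots,l$, at total cost at most $2^{l+1}b$. Charge this cost to the $T$ events of the level-$l$ epoch that has just ended. All restarts together then cost at most $2bE/T\le\gamma^2E/24$.

We conclude that

$$
M\le\tfrac7{24}(3M+K),\qquad\text{that is,}\qquad M\le7K/3 .
$$

The algorithm therefore terminates. Since $2^{L-1}\ge4K$, no correction involves level $L$.

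*Accuracy.* Let $\theta^\circ$ be the output of the algorithm with level $L$ deleted, defined arbitrarily if that run does not terminate. It is independent of block $L$. By Hoeffding's inequality, with probability at least $1-2K2^de^{-2m\gamma^2}\ge1-\delta/2$,

$$
\Big|\frac1m\sum_if_k(x_{L,i};\theta^\circ_{<k},a)-J_k(\theta^\circ_{<k},a)\Big|\le\gamma\qquad\text{for all }k,a.
$$

Suppose both events hold. No correction involves level $L$, so $\theta=\theta^\circ$. That level is only ever advanced, so $A_L(a)$ equals the empirical mean above.

At each selection, adjacent levels agree within $\gamma$. Thus $|A_0(a)-J_k(\theta_{<k},a)|\le(L+1)\gamma=\varepsilon/2$ for every $a$, which gives $\mathrm{gap}_k(\theta)\le\varepsilon$.

The number of prompts is $(L+1)m=O\big(LH(\gamma^{-2}+b\gamma^{-3})\big)$, as claimed. The bound on $J(\theta)$ follows from the definition of $\alpha$. ∎

## Appendix B. Sample Complexity for SARL and Misaligned Tasks

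### B.1 Proof of Theorem 4.2

The upper bound follows from Hoeffding's inequality and a union bound over $2^{Kd}$ joint policies. For the lower bound, we may take $d$ to be an integer. Put

$$
\kappa=\lfloor K/2\rfloor,\qquad\omega=\kappa^{-1/2},\qquad v=100\varepsilon\le\tfrac14,\qquad u=v/\kappa,\qquad\lambda=u/\tan\omega\le v/\sqrt\kappa .
$$

**The task.** Each of the first $\kappa$ agents has $2^d$ policies, and every other agent has one. Draw a key $a^*=(a_1^*,\dots,a_\kappa^*)$ uniformly, once for the whole task. A prompt consists of the key and independent signs $\xi_{j,a}$, where $\xi_{j,a}$ has mean $\lambda\mathbf 1[a=a_j^*]$.

The context stores the running values of

$$
Z=\sum_{j\le\kappa}\xi_{j,\theta_j},\qquad g=\sum_{j\le\kappa}\mathbf 1[\theta_j=a_j^*].
$$

It takes at most $(\kappa+1)^2\le K^2$ values at each stage. The rewards are

$$
r_j=\tfrac12+\tfrac14\mathbf 1[\theta_j=a_j^*]\quad(j\le\kappa),\qquad r_j=\tfrac12+\tfrac14\sin(\omega Z)-\frac{g}{4(K-\kappa)}\quad(j>\kappa).
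$$

They lie in $[0,1]$. Their average is $F=\frac12+\beta\sin(\omega Z)$, where $\beta=(K-\kappa)/(4K)\in[\frac18,\frac16]$. The key cancels, so a SARL learner observes a function of the signs alone.

**Alignment.** The characteristic function of $Z$ gives

$$
J(\theta)=\tfrac12+\beta\cos^\kappa(\omega)\operatorname{Im}(1+\mathrm iu)^g .
$$

Raising $g$ by one raises $J$ by $\beta\cos^\kappa(\omega)\,u\operatorname{Re}(1+\mathrm iu)^g$. Here $\cos^\kappa\omega\in[\frac12,1]$. Since $gu\le\frac14$, we also have $\operatorname{Re}(1+\mathrm iu)^g\in[0.96,1.04]$. Therefore

$$
0.06\,v\,(1-g/\kappa)\le J^*-J(\theta)\le0.18\,v\,(1-g/\kappa).\tag{5}
$$

The average gap is $(\kappa-g)/(4K)\ge(1-g/\kappa)/12$. This is at least the right side of (5), so $\alpha=0$.

**Information.** The signs in $n$ prompts carry at most $n\lambda^2$ nats about $a^*_j$, as one sees by comparing their law with uniform signs. If $n\le\kappa d\ln2/(4v^2)$, Fano's inequality gives

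$$
\Pr[\theta_j=a_j^*]\le\frac{n\lambda^2+\ln2}{d\ln2}\le\frac12 .
$$

Thus $\mathbb E[1-g/\kappa]\ge1/2$, and $1-g/\kappa\ge1/4$ with probability at least $1/3$. On that event, (5) gives $J^*-J(\theta)\ge1.5\varepsilon$. Some fixed key therefore makes the learner fail with probability at least $1/3$. ∎

### B.2 Proof of Theorem 4.6

In the preceding task, remove the key from the prompts and $g$ from the context. Remove the terms that involve them from the rewards. The objective $J$ is unchanged, and (5) gives $\alpha\le J^*-\min_\theta J(\theta)\le18\varepsilon$. A MARL learner now observes only the signs, so the same application of Fano's inequality proves the bound. ∎

## Appendix C. The Cost of Handoff Capacity

We construct a game of $K_0$ moves. Each move either predicts a cumulative failure count or withdraws an earlier prediction. A prompt stops being informative once its count strays too far from a prediction. Any learner that plays well causes this to happen to its own training prompts.

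### C.1 The Game

Let $\eta=10^{-4}$ and $M=C_0K_0^2$ for a large absolute integer $C_0$. Put

$$
W=\sqrt{2K_0\ln(2K_0/\eta)},\qquad g(t)=1+2\log_2(1+t),\qquad Z=g(K_0).
$$

The move set $\mathcal A$ contains a move *pop* and the *pushes* $(t,c)\in\{0,\dots,K_0\}\times[M]$. A push at time $j$ places $j$ on a stack. A pop removes the top entry, if there is one. For a push at time $j$, let $t_j$ be its first component, and let $B(j)$ be the set of entries below it.

**Prompts.** Each word $y$ of at most $K_0$ moves that ends in a push has a parameter $u_y\in[0,1]$. To generate a prompt, draw independent bits $\xi_y\sim\mathrm{Bernoulli}(u_y)$. The prompt has one entry $x_y\in\{0,1,\bot\}$ for each such word, defined by induction on length. Along a fixed word, index prefixes by time and set

$$
z_j(x)=\frac1W\Big|\sum_{i\in B(j)}x_i-t_j\Big|,\qquad x_j=\begin{cases}\xi_j&\text{if }z_j(x)\le Z,\\ \bot&\text{otherwise.}\end{cases}
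$$

We put $z_j(x)=\infty$ if the sum contains $\bot$. Denote the law of $x$ by $\mathbb D_u$.

**Rewards.** The reward at time $k$ is one in the following two cases and zero otherwise.

- The move is a push, $x_k=0$, and $z_j(x)\le g(k-j)$ for all $j\in B(k)\cup\{k\}$.
- The move is a pop, and $z_j(x)>g(k-j)-1$ for some $j$ on the stack before the move.

These rewards do not depend on $u$.

**Typical draws.** Fix a word and let $\zeta_j=|\sum_{i\in B(j)}u_i-t_j|/W$. Call a draw *typical* if $|\sum_{i\in B(j)}(\xi_i-u_i)|\le W/2$ for every push $j$ in the word. By Hoeffding's inequality, this has probability at least $1-\eta$. Typical draws have two properties.

- **(P1)** $z_j(x)\ge\zeta_j-\frac12$.
- **(P2)** If $\zeta_i\le Z-\frac12$ for all $i\in B(j)$, then $z_j(x)\le\zeta_j+\frac12$.

The first is the triangle inequality. For the second, induction up the stack shows that no entry of $B(j)$ is masked.

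Call $u$ *rich* if, for every word $y$ shorter than $K_0$ and every $t$, some $c$ has $u_{y,(t,c)}\le\eta$. If the parameters are independent and uniform, then for large $C_0$,

$$
\Pr[u\text{ is not rich}]\le|\mathcal A|^{K_0}(K_0+1)e^{-\eta M}\le\eta^2 .
$$

**Lemma C.1.** If $u$ is rich, then after every word shorter than $K_0$, some move has expected reward at least $1-2\eta$.

*Proof.* Let $k$ be the current time. If some stack entry has $\zeta_j>g(k-j)-\frac12$, then by (P1) a pop is rewarded on every typical draw.

Otherwise push $(t,c)$, where $t$ is the nearest integer to $\sum_{i\in B(k)}u_i$ and $c$ gives $u_k\le\eta$. Then $\zeta_k\le\frac12=g(0)-\frac12$. By (P2), typical draws have $z_j(x)\le g(k-j)$ for all $j\in B(k)\cup\{k\}$. They are rewarded whenever $\xi_k=0$. ∎

### C.2 Small Samples Force a Constant Loss

**Lemma C.2.** Let the parameters be independent and uniform. Condition on any sample of at most

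$$
m_0=\frac{K_0}{2(2Z+1)W}
$$

prompts from $\mathbb D_u$. For every word of length $K_0$, the posterior expected number $\Lambda$ of unrewarded moves on a fresh prompt is at least $K_0/40$.

*Proof.* Whether $x_y$ is masked is determined by the entries at proper prefixes of $y$. Hence the likelihood of a prompt is the product of the Bernoulli likelihoods of its unmasked entries, and the parameters remain independent under the posterior.

Suppose $m_y$ sample prompts are unmasked at $y$, and $e_y$ of them show a one. The posterior mean $\bar u_y=(1+e_y)/(2+m_y)$ satisfies

$$
m_y\bar u_y-e_y=1-2\bar u_y.\tag{6}
$$

A fresh prompt has posterior predictive law $\mathbb D_{\bar u}$. For the rest of the proof, fix the word and compute $\zeta_j$ from $\bar u$.

*Step 1: few moves are faulty.* A push at time $k$ is *faulty* if $\zeta_j>g(k-j)+\frac12$ for some $j\in B(k)\cup\{k\}$. A pop at time $k$ is *faulty* if $\zeta_j\le g(k-j)-\frac32$ for every stack entry $j$. By (P1) and (P2), faulty moves earn nothing on typical draws. Their number $\Phi$ is therefore at most $\Lambda/(1-\eta)$.

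*Step 2: there are at most $8\Phi$ pops.* For a non-faulty pop at time $k$, some stack entry $j$ has $\zeta_j>g(k-j)-\frac32$. Let $p=k-j+1\ge2$, and consider the first $\lfloor p/2\rfloor$ times $i$ in $[j,k]$.

At these times $g(i-j)\le g(k-j)-2$, so every push among them is faulty. Pushes outnumber pops there, because $j$ remains on the stack. Thus $[j,k]$ contains at least $p/4$ faulty pushes.

Choose a minimal subfamily of these intervals with the same union. It covers each time at most twice. So the number of non-faulty pops is at most eight times the number of faulty pushes, and there are at most $8\Phi$ pops in all.

*Step 3: counting in two ways.* The final stack has at least $K_0-16\Phi$ entries. If an entry has $\zeta_j>Z+\frac12$, delete the lowest such entry and everything above it. All deleted entries are faulty pushes. The remaining set $Q$ therefore has $|Q|\ge K_0-17\Phi\ge K_0-18\Lambda$.

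A push at time $j$ is unrewarded with probability at least $\bar u_j$. Hence (6) gives

$$
\sum_{j\in Q}(m_j\bar u_j-e_j)\ge K_0-20\Lambda .
$$

Now evaluate the same sum one sample prompt at a time. The unmasked entries of a prompt $x$ form a bottom segment of $Q$. If this segment is nonempty and $j$ is its top entry, then $x$ contributes

$$
\sum_{i\in B(j)\cup\{j\}}(\bar u_i-x_i)\le W\zeta_j+Wz_j(x)+1\le(2Z+1)W,
$$

where we used $W\ge2$. Thus $K_0-20\Lambda\le m_0(2Z+1)W=K_0/2$. ∎

### C.3 Proof of Theorem 4.3

Choose an absolute constant $C_1$ such that $\log_2|\mathcal A|\le C_1\ln K$ whenever $K_0\le K$. Take $C\ge C_1$ and set

$$
K_0=\min\Big\{K,\Big\lfloor\frac b{C_1\ln K}\Big\rfloor\Big\},\qquad q=\Big\lfloor\frac d{C_1\ln K}\Big\rfloor,\qquad p=400\varepsilon\le1 .
$$

**The task.** Draw independent uniform parameter vectors $u^1,\dots,u^q$. With probability $1-p$, a prompt is trivial and gives every agent reward one. Otherwise it has a uniformly random type $i\in[q]$ and is drawn from $\mathbb D_{u^i}$.

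A policy is a vector in $\mathcal A^q$, and on a prompt of type $i$ it plays its $i$th coordinate. Divide the agents into $\lfloor K/K_0\rfloor$ consecutive groups of size $K_0$. Each group plays the game from the beginning, and its context is the word played so far within the group. The leftover agents, who are at most half of all agents, always receive reward one. Assumptions 3.1 and 3.2 hold with uniform references.

**Alignment.** By Markov's inequality, with probability at least $1-\eta$, all but an $\eta$ fraction of the vectors $u^i$ are rich. Call such a task *good*. In a good task, Lemma C.1 shows that every agent can reach value $1-3\eta p$ after every prefix. Hence $J^*\ge1-3\eta p$, and the misalignment is at most $3\eta p\le\varepsilon/2$.

**Loss.** Suppose $n\le qm_0/(2p)$. Each type then has at most $m_0$ sample prompts with probability at least $1/2$. The types are independent, so Lemma C.2 applies to each type and each group. It shows that $Y=(1-J(\theta))/p\in[0,1]$ satisfies

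$$
\mathbb EY\ge\tfrac12\cdot\tfrac12\cdot\tfrac1{40}=\tfrac1{160}.
$$

With probability at least $1/320-\eta>1/500$, the task is therefore good and $Y\ge1/320$. In that case $J^*-J(\theta)\ge p(1/320-3\eta)>\varepsilon$. So some good task makes the learner fail with probability greater than $\delta$.

Finally, $m_0\gtrsim\sqrt{K_0}/\log^{3/2}K$, which gives

$$
N_{\mathrm{MARL}}>\frac{qm_0}{2p}\gtrsim\frac{d\sqrt{\min\{K,b\}}}{\varepsilon\log^3K}.\qquad∎
$$

## Appendix D. Proofs of Relative Efficiency

### D.1 Proof of Proposition 4.4

Apply Theorem 4.1 and the bound (1), each with accuracy $\varepsilon/2$. Together they give $N_{\mathrm{MARL}}=\widetilde O(d\min\{b,\sqrt K\})$. Theorem 4.3 gives $N_{\mathrm{MARL}}=\widetilde\Omega(d\sqrt{\min\{K,b\}})$, and Theorem 4.2 gives $N_{\mathrm{SARL}}=\Theta(Kd)$. Dividing proves the claim. ∎

### D.2 Proof of Proposition 4.5

Let $\kappa=\lfloor K/2\rfloor$, and let a prompt consist of independent uniform signs $\xi_{j,a}$. Agent $j\le\kappa$ has $2^d$ policies and earns $(1+\xi_{j,\theta_j})/2$. The context stores the running value of $Z=\sum_{j\le\kappa}\xi_{j,\theta_j}$, so $b\le\ln K$.

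Each later agent has two policies, with rewards $1/2$ and $\mathbf 1[Z>2\sqrt\kappa]$. After every prefix, the second policy has population value at most $e^{-2}<1/4$. Every agent's best value is therefore $1/2$, and $\alpha=0$.

Stagewise training selects, for each $j\le\kappa$, the policy whose signs have the largest sample sum. On a fixed training prompt, the selected signs are independent across $j$. By symmetry, their mean is the expected maximum of $2^d$ independent averages of $n$ signs. By the standard bound for maxima of binomials, this mean is $\gtrsim\min\{1,\sqrt{d/n}\}$.

For large $K$, small $c$ and $n\le cKd$, the value of $Z$ on a training prompt thus has mean at least $6\sqrt\kappa$. Hoeffding's inequality gives $\Pr[Z\le2\sqrt\kappa]\le e^{-8}$. By Markov's inequality, with probability at least $1-2e^{-8}>0.99$, more than half of the training prompts have $Z>2\sqrt\kappa$.

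On that event, every later agent selects its second policy and loses at least $1/4$. These agents make up at least half of the pipeline, so $J^*-J(\theta)\ge1/8$. ∎
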